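# A SHORT PROOF OF BARANKIN'S THEOREM ON STOCHASTIC SEARCH FOR A MAXIMUM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a real function on a finite set $D$. Write $M$ for its maximum, $K$ for the set of maximizers, and $\nu=|K|\ge1$. A searcher evaluates $f$ at random points $X_1,X_2,\dots$ of $D$. For $j\ge2$, a *history* before stage $j$ is a sequence $h=(x_1,\dots,x_{j-1})$, and $p_h$ denotes the conditional distribution of $X_j$ given $h$.

In the model of Barankin [1], each history supplies a number $T(h)$, a set $A(h)\subseteq D$ containing the points already sampled, and a set $B(h)\subseteq D$, such that

$$\max_i f(x_i)\le T(h)\le M,\qquad f\le T(h)\ \text{ on }A(h),\qquad f>T(h)\ \text{ on }B(h).\tag{1.1}$$

The estimate of $M$ after $s$ stages is $T_s=T(X_1,\dots,X_s)$. Under sampling conditions recalled in section 2, Theorem 1 of [1] gives three lower bounds for $P\{T_s=M\}$ and a sufficient condition for strong, that is almost sure, convergence of $T_s$ to $M$. We cite formula $(m.n)$ of [1] as (B$m.n$).

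Barankin divides the one-stage estimate according to whether a favored set meets $K$, and carries three product bounds through the argument. He then applies the convergence criterion for infinite products, compares two series, and passes from weak to strong convergence by the monotonicity of $T_s$. The later general theorems on random search use an infinite product (Solis and Wets [5]) or a Borel–Cantelli lemma (see [4, section 2.2]). They take a lower bound on the chance of sampling the target as a hypothesis, so a proof based on them must still supply the one-stage estimate.

The proof below makes two simplifications. First, it estimates the probability of each maximizer separately. This removes the division according to the favored set, and the three bounds become consequences of a single stronger one. Second, it obtains strong convergence by adding the probabilities of disjoint events. No infinite product, Borel–Cantelli lemma, weak convergence or monotonicity of $T_s$ is needed, and no outside result is invoked.

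The ingredients have precedents. The inclusion (2.5) below is implicit in (B2.16), which Barankin states without proof, and the stage-by-stage recursion is also his. Working with the first hitting time is standard; see [3] for a recent use in optimization. The summation (2.8) is a folklore argument, and its conclusion is a case of Bruss's counterpart of the Borel–Cantelli lemma [2]. Our contribution is the single estimate (2.6) and the shortening that it permits.

Section 2 ends with the main theorem. One of Barankin's bounds, (B2.25), needs a correction: its hypothesis must begin one stage earlier than printed. Section 3 proves his companion necessary condition. Section 4 shows that our bound is attained for a range of the parameters, and that the correction cannot be avoided.

## 2. THE SUFFICIENT CONDITION FOR STRONG CONVERGENCE

We first recall the hypotheses. Call $h$ *resolved* if $A(h)=D$, or if $B(h)=D\setminus A(h)$ and $f$ is known to be constant on $B(h)$. The searcher guesses a set $F(h)$ disjoint from $B(h)$, and favors the points of

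$$G(h)=B(h)\cup F(h).$$

Let $A^*(h)$ consist of the points $x\in A(h)$ not known to satisfy $f(x)<T(h)$. In particular it contains every $x\in A(h)$ with $f(x)=T(h)$.

There are constants with

$$0<c_j<b_j\le1,\qquad j=2,3,\dots,\tag{2.1}$$

such that, for every history $h$ before stage $j$:

$$\text{if $h$ is resolved, then } p_h(K)=1;\tag{2.2}$$

$$\text{otherwise } p_h(x)\ge c_j\text{ for }x\notin A(h),\ \text{ and }\ p_h(x)\ge b_j\text{ for }x\in G(h);\tag{2.3}$$

$$\text{if }B(h)=\varnothing,\text{ then }F(h)\supseteq A^*(h).\tag{2.4}$$

These are (B2.1), (B2.2), (B2.5), (B2.6) and (B2.9); the normalization $b_j\le1$ is contained in (B2.7).

Let $m_j\in\{0,\dots,\nu\}$ be any number such that $G(h)$ contains at least $m_j$ maximizers for every unresolved $h$ before stage $j$. The choice $m_j=0$ is always allowed. Put

$$r_j=\min\{1,\ m_jb_j+(\nu-m_j)c_j\},$$

so that $r_j\ge c_j$. The proof has two steps.

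*Step 1: one stage.* If $x\in K\cap A(h)$, then $M=f(x)\le T(h)\le M$. Hence $B(h)$ is empty and $x\in A^*(h)$, and (2.4) gives

$$K\cap A(h)\subseteq G(h).\tag{2.5}$$

For unresolved $h$, every maximizer is therefore covered by one of the two inequalities in (2.3). Since $b_j>c_j$, each has probability at least $c_j$, and $m_j$ of them have probability at least $b_j$. Together with (2.2), this gives

$$p_h(K)\ge r_j\qquad\text{for every history $h$ before stage $j$.}\tag{2.6}$$

*Step 2: the first visit to $K$.* Let $\sigma$ be the first index $i$ with $X_i\in K$, or $\infty$ if there is none. By (1.1), $T_s=M$ for all $s\ge\sigma$. Multiply (2.6) by the probability of $h$ and sum over the histories that avoid $K$:

$$P\{\sigma=j\}\ge r_j\,P\{\sigma\ge j\},\qquad j\ge2.\tag{2.7}$$

This says that $P\{\sigma>j\}\le(1-r_j)P\{\sigma>j-1\}$, so $P\{\sigma>s\}\le\prod_{j=2}^s(1-r_j)$. Also, since the events $\{\sigma=j\}$ are disjoint,

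$$1\ \ge\ \sum_{j=2}^sP\{\sigma=j\}\ \ge\ P\{\sigma=\infty\}\sum_{j=2}^s c_j.\tag{2.8}$$

Thus $P\{\sigma=\infty\}=0$ if $\sum c_j$ diverges. We have proved:

**THEOREM 1.** *Assume (1.1) and (2.1)–(2.4), and define $r_j$ as above. Then*

$$P\{T_s=M\}\ \ge\ P\Big\{\max_{i\le s}f(X_i)=M\Big\}\ \ge\ 1-\prod_{j=2}^s(1-r_j),\qquad s\ge2.\tag{2.9}$$

*If $\sum c_j=\infty$, then almost surely $T_s=\max_{i\le s}f(X_i)=M$ for all sufficiently large $s$.*

This contains Barankin's convergence assertion, and also the stronger one for the largest sampled value that he notes after his theorem. His three bounds have the form $P\{T_s=M\}\ge1-\prod_{j=2}^s q_j$. In each row of the following table $0\le1-r_j\le q_j$, so each follows from (2.9).

| Bound | Additional hypothesis used here | $m_j$ | $q_j$ |
|---|---|---|---|
| (B2.24) | none | $0$ | $\max\{1-b_j,\ 1-\nu c_j\}$ |
| (B2.25) | $G(h)$ meets $K$ before every stage $j\ge2$ | $1$ | $1-b_j$ |
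| (B2.26) | none | $0$ | $\max\{0,\ 1-\nu c_j\}$ |

The last two rows differ from the printed statements as follows.

The printed hypothesis of (B2.25) covers only the stages $j\ge3$, although the product contains the factor $1-b_2$. In that form the bound is false (section 4). Under the printed hypothesis, (2.9) gives the bound with this one factor replaced by $\max\{0,1-\nu c_2\}$.

The printed hypothesis of (B2.26) is that $G(h)$ misses $K$ for every history of length at least two. By (2.5) it fails at any history containing a maximizer, and we have simply dropped it. The truncation at $0$ matters only when $\nu c_j>1$. By Step 1 every history before stage $j$ is then resolved, so that $T_s=M$ almost surely for $s\ge j$.

## 3. THE NECESSARY CONDITION FOR STRONG CONVERGENCE

Let $A^\circ(h)$ be the set of points of $A(h)$ at which the value of $f$ is known. As in section 3 of [1], assume that sampling such a point leaves the estimate unchanged:

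$$T(h,x)=T(h)\qquad\text{for }x\in A^\circ(h).\tag{3.1}$$

For $j\ge2$ let $a_j$ be the minimum of $p_h(A^\circ(h))$ over the histories before stage $j$. Put $a_1=P\{T_1<M\}$ and assume, again as in [1], that $a_1>0$.

Since $D$ is finite, $M-T_1$ has a least positive value $\delta$. The event $E_j=\{T_j=T_1<M\}$ is determined by $X_1,\dots,X_j$. By (3.1), it occurs whenever $E_{j-1}$ occurs and $X_j\in A^\circ(X_1,\dots,X_{j-1})$. Hence $P(E_j)\ge a_jP(E_{j-1})$, and

$$P\{T_s\le M-\delta\}\ \ge\ P(E_s)\ \ge\ \prod_{j=1}^s a_j.$$

The left side tends to $0$ if $T_s\to M$ in probability. This proves Barankin's second result.

**THEOREM 2.** *Assume (1.1), (3.1) and $a_1>0$. Then $P\{T_s=M\}\le1-\prod_{j=1}^s a_j$. If $T_s\to M$ in probability, and in particular if $T_s\to M$ almost surely, then $\prod_{j=2}^s a_j\to0$.*

## 4. CONCERNING THE SHARPNESS OF THEOREM 1

Fix $\nu\ge1$, numbers $0<c_j<b_j\le1/(\nu+1)$, and integers $0\le m_j\le\nu$. We construct a search for which (2.9) is an equality.

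Take $D=\{0,1,\dots,\nu\}$, with $f(0)=0$ and $f=1$ elsewhere. Let $T(h)$ be the largest sampled value, $A(h)$ the set of sampled points, and $B(h)=\varnothing$. Then $h$ is resolved exactly when $A(h)=D$. Start at $X_1=0$, and proceed at stage $j$ as follows.

- If $h=(0,\dots,0)$, take $F(h)=\{0,\dots,m_j\}$. Give probability $b_j$ to each of $1,\dots,m_j$ and probability $c_j$ to each other maximizer. Give the remainder, which is at least $1/(\nu+1)\ge b_j$, to $0$.
- For any other $h$, take $F(h)=D$. Let $p_h$ be uniform on $K$ if $h$ is resolved, and uniform on $D$ otherwise.

Conditions (1.1) and (2.1)–(2.4) hold. The only histories that avoid $K$ are the strings of zeros, and for them $p_h(K)=r_j$. Therefore

$$P\{T_s=M\}=1-\prod_{j=2}^s(1-r_j),\qquad s\ge2.\tag{4.1}$$

So (2.9) cannot be improved in this range of the parameters.

Nor, in this range, can the divergence condition be replaced by a weaker condition on the $c_j$. If $\sum c_j<\infty$ and all $m_j=0$, then $T_s=0$ for every $s$ with probability $\prod_{j\ge2}(1-\nu c_j)>0$.

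Finally, take $\nu=1$, $b_j=1/2$, $c_j=1/4$, $m_2=0$, and $m_j=1$ for $j\ge3$. Then $G(h)=D$ for every history of length at least two, so the printed hypothesis of (B2.25) holds. Its conclusion would give $P\{T_2=M\}\ge1/2$, whereas (4.1) gives $1/4$. The hypothesis must therefore include stage $2$, as it does in section 2.

## REFERENCES

[1] E. W. Barankin, *Stochastic search for the maximum of a function*, National Bureau of Standards Report 2751, 1953.

[2] F. T. Bruss, A counterpart of the Borel–Cantelli lemma, *Journal of Applied Probability* 17 (1980), 1094–1101.

[3] D. Nedanovski, S. Nenov and D. Pilev, *On the probability of first success in differential evolution: hazard identities and tail bounds*, arXiv:2601.11499, 2026.

[4] J. Noonan and A. Zhigljavsky, *Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms*, arXiv:2208.11542, 2022.

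[5] F. J. Solis and R. J-B. Wets, Minimization by random search techniques, *Mathematics of Operations Research* 6 (1981), 19–30.
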